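\documentclass[12pt,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pin}{\mathrm{pin}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}
\title[OU processes observed without time labels]{Minimax rates for the drift of Ornstein-Uhlenbeck processes observed at high frequency without time labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A stationary Ornstein-Uhlenbeck process in $\R^d$ with identity diffusion matrix is observed at the times $i\Delta$, $i=1,\dots,n$, where $\Delta=n^{-\alpha}$ and $0<\alpha<1$. Only the unordered set of observations is kept. For $d=1$ the usual rate $(n\Delta)^{-1/2}$ survives, because the approximate minimum contrast estimator ignores the order. For $d\geq2$ we study the minimax risk of estimating the drift matrix up to time reversal, over a compact class of non-reversible drifts. For $d=2,3,4$ the risk lies between two negative powers of $\log n$, whatever the value of $\alpha$. For $d\geq5$ it equals $\max\{(n\Delta)^{-1/2},\Delta^{(d-4)/4}\}$ up to a factor $n^{o(1)}$, so the usual exponent is attained exactly when $\alpha\geq2/(d-2)$. The lower bounds come from an estimate of the Fisher information of the unordered sample, obtained by rearranging the path at self-intersections that occur between observation times.
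\end{abstract}

\maketitle

\section{Introduction}

Let $X=\{X_t,\,t\in\R\}$ be the stationary Ornstein-Uhlenbeck (OU) process in $\R^d$ that solves
\begin{equation}\label{OU}
dX_t=-AX_t\,dt+dW_t.
\end{equation}
Here $W$ is a standard Brownian motion and $A$ is an unknown matrix whose eigenvalues have positive real parts. The process is sampled at $t_i=i\Delta$, $i=1,\dots,n$, and $T=n\Delta$ is the time horizon.

For $d=1$ and $A=\theta$, with the process started at zero, Es-Sebaiy, Alazemi and Al-Foraih \cite{EAA} bound the Wasserstein distance $d_W$ in the central limit theorem for two estimators. For the approximate maximum likelihood estimator, which is built from increments, their bound is $C(T^{-1/2}+\sqrt{n\Delta^3})$. For the approximate minimum contrast estimator it is
\begin{equation}\label{AMCE}
d_W\Big(\sqrt{\tfrac{T}{2\theta}}\,(\widetilde\theta_n-\theta),\mathcal N\Big)\leq C\big(T^{-1/2}+\Delta^2\big),
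\qquad \widetilde\theta_n=\frac{n}{2\sum_{i=1}^nX_{t_i}^2},
\end{equation}
where $\mathcal N$ is standard normal. The better bound thus belongs to a \emph{symmetric} estimator, that is, one invariant under permutations of the observations. In dimension one the time labels can be thrown away. This paper asks what they are worth in higher dimension.

The covariance $\Gamma$ of $X_0$ solves $A\Gamma+\Gamma A^\top=I$. Hence $K=A\Gamma-\frac12I$ is antisymmetric, and the drift matrices of $X$ and of its time reversal are
\[
A=(\tfrac12I+K)\Gamma^{-1},\qquad A^*=(\tfrac12I-K)\Gamma^{-1}.
\]
The symmetric statistic $\widehat\Gamma=n^{-1}\sum_iX_{t_i}X_{t_i}^\top$ estimates $\Gamma$ at rate $T^{-1/2}$. The non-reversible part $K$ has no effect on the invariant law. The unordered sample has the same law under $A$ and $A^*$, so at best $K$ can be found up to sign. We therefore fix $\gamma\geq2$ and set
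\begin{gather*}
\Theta=\{A:\ \gamma^{-1}I\leq\Gamma\leq\gamma I,\ \gamma^{-1}\leq|K|\leq\gamma\},\qquad
\dist(B,A)=\min(|B-A|,|B-A^*|),\\
\mathfrak R_n=\inf_{\widehat A\ \mathrm{symmetric}}\ \sup_{A\in\Theta}E_A\dist(\widehat A,A),
\end{gather*}
where $|\cdot|$ is the Euclidean or Hilbert-Schmidt norm. The closest earlier work is the following.
\begin{itemize}
\item Minimum contrast estimators \cite{Lanska}, simple estimating functions \cite{Kessler} and the second moment estimators treated in \cite{EAA,EC} do not use the order of the data. They identify a parameter through the invariant law, and so cannot detect $K$.
\item With time labels, the whole matrix $A$ can be estimated at rate $T^{-1/2}$ in fixed dimension. See \cite{GM} for continuous observation. The lower bounds there use a multiple of the identity plus an antisymmetric matrix, as ours do.
\item Huang and Schneider \cite{HS} propose algorithms that fit linear dynamics to data without sequence information. Thresholds for recovering a hidden ordering or matching are found, in other models, in \cite{BDTWX,KNW}.
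\end{itemize}
We know of no earlier rate of convergence or lower bound for estimating $K$ from one unordered trajectory.

Throughout the paper, $\Delta=n^{-\alpha}$ with a fixed $\alpha\in(0,1)$. We prove that, as $n\to\infty$,
\begin{align}
(\log n)^{-C}\leq\mathfrak R_n\leq C(\log n)^{-1/6}\qquad&\text{if }d=2,3,4,\label{main-low}\\
\mathfrak R_n=n^{o(1)}\max\big(T^{-1/2},\Delta^{(d-4)/4}\big)\qquad&\text{if }d\geq5,\label{main-high}
\end{align}
see Theorem \ref{thm-main}. The main step is Theorem \ref{thm-fisher}. Along a family of rotating drifts, it bounds the Fisher information of the unordered sample by
\[
C_\varepsilon(\log n)^{C_\varepsilon}\,\Delta^{-(1+\varepsilon)(d-4)_+/2}\qquad\text{for every }\varepsilon>0.
\]
No power of $T$ appears in this bound.

\begin{remark}
Time labels can be discarded without changing the exponent of the rate if and only if $n\Delta^{(d-2)/2}$ stays bounded. This never happens for $d=2,3,4$. When it fails, no symmetric estimator of the angular velocity obeys a uniform bound like \eqref{AMCE}: the Wasserstein distance diverges (Theorem \ref{thm-lower}).
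\end{remark}

\begin{remark}
The following heuristic, which the proofs do not use, explains \eqref{main-high}. For $d\geq5$, two stretches of unit duration come within distance $\sqrt\Delta$ of each other with probability about $1/N$, where $N=\Delta^{-(d-4)/2}$; compare \cite{Lawler}. The path can thus be followed through the cloud of points for a time $\tau=\min(1,N/T)$. A stretch of duration $\tau$ whose direction is unknown carries information $\tau^2$ about $K$. There are $T/\tau$ stretches, which gives $\min(T,N)$ in total.
\end{remark}

\begin{remark}
We do not determine the power of the logarithm in \eqref{main-low} or the factor $n^{o(1)}$ in \eqref{main-high}. The estimators for $d\geq5$ invert the exact mean function of a statistic, and we make no claim about their computational cost.
\end{remark}

Section 2 collects standard Gaussian estimates. Section 3 bounds the Fisher information and proves the lower bounds. Section 4 constructs the estimators.

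\section{Preliminaries}

We put
\[
\ell=\log n,\qquad L=\ell^2,\qquad N=\Delta^{-(d-4)_+/2},
\]
and take $n$ large. Constants $c,C>0$ may depend on $d,\alpha,\gamma$ and on fixed auxiliary parameters. We write $a\lesssim b$ for $a\leq C\ell^Cb$, and $a\asymp b$ for $cb\leq a\leq Cb$. A quantity is \emph{negligible} if it is $O(n^{-D})$ for every $D$, and an event is negligible if its probability is. All estimates are uniform for $A$ in a compact neighbourhood of $\Theta$. The density of $X_0$ is $\mu$, and $\|\cdot\|_p$ is the $L^p$ norm.

\medskip\noindent$\bullet$ \textbf{Transition densities.}
Given $X_0=u$, the law of $X_t$ is $\mathcal N(e^{-tA}u,\Sigma_t)$, where $c(t\wedge1)I\leq\Sigma_t\leq C(t\wedge1)I$ and $\Sigma_t=tI-\frac{t^2}2(A+A^\top)+O(t^3)$. Its density therefore satisfies
\begin{equation}\label{logp}
\begin{split}
\log p_t(u,v)={}&-\frac d2\log(2\pi(t\wedge1))-\frac{|v-u|^2}{2t}\\
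&+(v-u)^\top B_1(v-u)+(v-u)^\top B_2u+(t\wedge1)(u^\top B_3u+B_4).
\end{split}
\end{equation}
The coefficients $B_a=B_a(t,A)$ and their derivatives in $A$ are bounded uniformly in $t>0$.

\medskip\noindent$\bullet$ \textbf{Local nondeterminism} (in the sense of \cite{Berman}).
Formula \eqref{logp} bounds precision matrices from above, hence covariance matrices from below. Applied to one value and its two neighbours, it gives
\begin{equation}\label{lnd1}
\Cov\big(X_t\mid X_u,\ |u-t|\geq g\big)\geq c(g\wedge1)I.\end{equation}
Applied to $X_{u_1}$ and three successive increments, where $u_1\leq\dots\leq u_4$, it gives
\begin{equation}\label{lnd2}
\Var\Big(\sum_{a=1}^4\xi_a\cdot X_{u_a}\Big)\geq c\sum_{a=1}^3\big((u_{a+1}-u_a)\wedge1\big)\,|\xi_{a+1}+\dots+\xi_4|^2.
\end{equation}

\medskip\noindent$\bullet$ \textbf{Mixing.}
The Gaussian Poincar\'e inequality gives
\begin{equation}\label{mix}
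|\Cov(f(X_0),g(X_t))|\leq e^{-c|t|}\|f\|_2\|g\|_2.
\end{equation}
In particular $\|\widehat\Gamma-\Gamma\|_2\leq CT^{-1/2}$. Also $\int\mu(u)\|p_t(u,\cdot)-\mu\|_{L^1(dv)}\,du\leq Ce^{-ct}$. By the Markov property, a bounded number of pieces of the path, separated by gaps of length at least $L/4$, are therefore independent up to a negligible error in total variation.

\medskip\noindent$\bullet$ \textbf{Hypercontractivity.}
A polynomial $Z$ of degree at most four in a Gaussian vector satisfies $\|Z\|_p\leq p^2\|Z\|_2$ for $p\geq2$ \cite[Chapter 5]{Janson}. Thus $|Z|\lesssim\|Z\|_2$ outside a negligible event. By Gaussian tail bounds, outside a negligible event,
\begin{equation}\label{regular}
|X_{t_i}|\leq\ell,\qquad|X_{t_i}-X_{t_j}|\leq\ell\,(|t_i-t_j|\wedge1)^{1/2}\qquad(1\leq i,j\leq n).
\end{equation}
Call a random variable $Z$ \emph{tame} if $\|Z\|_{p\ell}\lesssim1$ for each fixed $p\geq1$. The polynomials above are tame when $\|Z\|_2\lesssim1$. Products, conditional expectations, and changes of measure with a tame density preserve tameness. By the inequalities of Markov and H\"older, a tame $Z$ satisfies $|Z|\lesssim1$ with probability at least $1-1/n$, and
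\begin{equation}\label{tame}
E[|Z|\one_B]\lesssim P(B)+1/n\qquad\text{for every event }B.
\end{equation}

\medskip\noindent$\bullet$ \textbf{Hoeffding decomposition} \cite{Hoeffding}.
Let $h$ be a bounded function of independent variables $\omega_1,\dots,\omega_m$. For $S\subset\{1,\dots,m\}$ put $h_S=E[h\mid\omega_k,k\in S]$ and $h^S=\sum_{S'\subset S}(-1)^{|S\setminus S'|}h_{S'}$. Then $h=\sum_Sh^S$, the function $h^S$ has mean zero in each of its variables, and $\|h^S\|_2\leq\|h_S\|_2$.

\section{Fisher information of the unordered sample}

Let $J$ be the matrix with $Je_1=e_2$, $Je_2=-e_1$ and $Je_a=0$ for $a>2$. In this section
\[
A=I+\theta J,\qquad 1\leq\theta\leq2.
\]
Then $\Gamma=I/2$, $K=\theta J/2$, $\mu(x)=\pi^{-d/2}e^{-|x|^2}$ and $A\in\Theta$. Let $\mathcal I_n(\theta)$ be the Fisher information of the unordered sample.

The proof changes the angular velocity from $\theta$ to $\lambda$ on a short time interval and follows the mean of a symmetric statistic as a function of $\lambda$. Exchanging two pieces of the path shows that this function is almost affine (Lemma \ref{lem-exchange}). Reversing a cycle made of many short pieces shows that its slope at $\lambda=0$ almost vanishes (Lemma \ref{lem-cycle}). Its slope at $\lambda=\theta$ is then small too. The exchange is the block switch of Diaconis and Freedman \cite{DF}, and the reversal uses Kolmogorov's cycle identity for reversible chains. We perform both at unobserved times.

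For a deterministic step function $\vartheta$ with $|\vartheta|\leq3$, let $P^\vartheta$ be the law of the process $\exp(-J\int_0^t\vartheta)X^0_t$, where $X^0$ is the stationary OU process with drift matrix $I$. This process has drift matrix $I+\vartheta(t)J$ and marginal density $\mu$ at all times. We write $P=P^\theta$. The law $P^0$ is reversible, with transition densities $p_t^0$. By rotation invariance of $X^0$, \emph{the law of the observations depends on $\vartheta$ only through the integrals $\int_{t_i}^{t_{i+1}}\vartheta$}.

From now on we restrict paths to the grid $\frac\Delta2\Z$. Times in $\Delta\Z$ are \emph{observed} and the others are \emph{hidden}. Given the observed values, the hidden values are independent. Each is Gaussian with covariance of order $\Delta$, and its law depends only on its two neighbours.

The \emph{score} $\zeta$ of a half step is the derivative of its log transition density with respect to the value of $\vartheta$ on that half step. It is a quadratic polynomial, and $\|\zeta\|_4\leq C\sqrt\Delta$ by Girsanov's formula. It has mean zero given the path up to the start of its half step. Since $\mu$ is invariant for all $\vartheta$, it also has mean zero given the path from the end of its half step onwards. Let $\mathsf Z$ be the sum of these scores over $[\Delta,T]$ at $\vartheta=\theta$. The score of the unordered sample is the conditional expectation of $\mathsf Z$ given that sample. Thus
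\begin{equation}\label{dual}
\mathcal I_n(\theta)^{1/2}=\sup_FE[F\mathsf Z]\leq C\sqrt T,
\end{equation}
where $F$ ranges over symmetric statistics with $EF=0$ and $\|F\|_2\leq1$. We fix such an $F$ and an integer $m_0\geq3$, and set
\[
M=N^{m_0/(m_0-1)},\qquad\eta=M/T,\qquad s=\ell^{-4}.
\]
Our goal is $|E[F\mathsf Z]|\lesssim\sqrt M$. By \eqref{dual} we may assume $M\leq T$, so that $1/n\leq\eta\leq1$.

A \emph{window} is a path indexed by the grid points of $[-w,w]$, where $w=\Delta\lceil3s/\Delta\rceil$. For $t\in\Delta\Z$, let $X^{(t)}$ be the window $X_{t+\cdot}$. On a window all densities $D=dP^\vartheta/dP^{\vartheta'}$ are tame. Indeed, Girsanov's formula and the inequalities of Cauchy-Schwarz and Jensen give $(ED^p)^2\leq E\exp(Cp^2s|X_0|^2)$, which is bounded for $p=O(\ell)$. For a function $g$ of a window, \eqref{mix} gives
\begin{equation}\label{linear}
\Big|\Delta\sum_t\epsilon_tE[Fg(X^{(t)})]\Big|\leq C\|g\|_2\Big(\Delta\sum_t\epsilon_t^2\Big)^{1/2}
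\end{equation}
for all real weights $\epsilon_t$. We define
\[
\Lambda(g)=\Delta\sum_{t\in\Delta\Z\cap[L,T-L]}E[Fg(X^{(t)})].
\]
Given $m$, choose \emph{anchors} $v_1<\dots<v_m$ uniformly among the tuples in $\Delta\Z\cap[L,T-L]$ whose successive gaps are at least $L$. Their law is invariant under
\begin{equation}\label{anchors}
v_k\longmapsto v_k'=v_1+v_m-v_{m+1-k}.
\end{equation}
Brackets $\langle\cdot\rangle$ denote the average over the anchors and over the marks introduced below.

\begin{lemma}\label{lem-anchor}
If $u_1,\dots,u_m\in\Delta\Z\cap[-1,1]$, then
\[
\Big|\frac Tm\sum_{k=1}^m\big\langle E[Fg(X^{(v_k+u_k)})]\big\rangle-\Lambda(g)\Big|\leq C\|g\|_2.
\]
\end{lemma}

\begin{proof}
The anchors are the order statistics of $m$ independent uniform sampling times, conditioned on the spacing constraints. Given that one of these times equals $t\in[L,T-L]$, the constraints hold with probability $1-O(L/T)$. Hence, for such $t$,
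\begin{equation}\label{beta}
n\,\mathrm{Prob}(v_k=t)=\beta_k(t/T)+O(L/T),
\end{equation}
where $\beta_k$ is the Beta$(k,m+1-k)$ density. These densities are Lipschitz and their sum is $m$. So the difference to be bounded has the form \eqref{linear}, with $\epsilon_t=O(L/T)$ except on two intervals of bounded length, where $\epsilon_t=O(1)$.
\end{proof}

We join $m$ windows $\omega_1,\dots,\omega_m$ at hidden times, called \emph{marks}, in one of two ways.
\begin{itemize}
\item \emph{Exchange diagram.} Here $m=4$ and window $k$ has one mark $u_k$. We impose $\omega_1(u_1)=\omega_3(u_3)$ and $\omega_2(u_2)=\omega_4(u_4)$.
\item \emph{Cycle diagram.} Here $m=m_0$ and window $k$ has two marks $a_k<b_k$. We impose $\omega_{k-1}(b_{k-1})=\omega_k(a_k)$, with indices modulo $m$.
\end{itemize}
Each imposed equality is a \emph{junction} $e$, with common value $z_e$. The junctions are the edges of a graph on the windows. For each connected component $\mathsf c$, with $|\mathsf c|$ windows, let $z_{\mathsf c}$ be one of its junction values.

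The marks are random and independent of the anchors. We call their law \emph{spread} if each value of the vector of marks has probability $\lesssim\Delta^{\#\mathrm{marks}}$ and, in the cycle diagram, each possible value of $b_k$ exceeds each possible value of $a_k$ by at least $s^2$.

Restrict the Lebesgue density of $P^{\otimes m}$ to the subspace where the equalities hold, and use a single variable of integration $z_e$ for each junction. This defines a measure $P^m_\pin$. The same operation on the whole path, with the marks of window $k$ shifted by $v_k$, defines a measure $P_\pin$. For a function $V$ of $m$ windows and their marks, put
\[
\mathcal U(V)=T\Big\langle\int F\,V(X^{(v_1)},\dots,X^{(v_m)})\,dP_\pin\Big\rangle.
\]
The next lemma says that $\mathcal U$ is governed by one-window marginals.

\begin{lemma}\label{lem-main}
Consider either diagram, with spread marks. For each value of the marks, let $Q=q\,P^m_\pin$ be a probability measure, $Y$ a function and $\cG$ an event. Assume that, uniformly in the marks:
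\begin{enumerate}
\item[(i)] $Y$ is tame under $Q$, and the law of $\omega_k$ under $Q$ has a tame density $\rho_k$ with respect to $P$;
\item[(ii)] $Q(\cG^c)\lesssim\eta$;
\item[(iii)] on $\cG$ we have $\eta\leq\mu(z_e)\asymp\mu(z_{\mathsf c})$ for all junctions $e$ of each component $\mathsf c$, and $|qY|\lesssim\prod_{\mathsf c}\mu(z_{\mathsf c})^{1-|\mathsf c|}$.
\end{enumerate}
Then, with $g_k=\rho_kE_Q[Y\mid\omega_k]$,
\[
\Big|\mathcal U(qY\one_\cG)-T\sum_{k=1}^m\big\langle E[Fg_k(X^{(v_k)})]\big\rangle\Big|\lesssim\sqrt M.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to a $U$-statistic.}
Integrate $qY\one_\cG$ over the hidden coordinates against their conditional densities, with paired coordinates identified, and average over the marks. This gives a function $h$ of the observed coordinates of $m$ windows, and
\[
\mathcal U(qY\one_\cG)=T\big\langle E[Fh(X^{(v_1)},\dots,X^{(v_m)})]\big\rangle.
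\]
The same $h$ is the density of the signed measure $\langle Y\one_\cG Q\rangle$ with respect to $P^{\otimes m}$ on the observed coordinates. Let $\varphi_k(z)$ be the conditional density of the marked coordinates of $\omega_k$, given its observed ones, evaluated at the junction values $z=(z_e)$. By (iii),
\begin{equation}\label{hbound}
|h|\lesssim\Big\langle\int_{\mathcal Z}\prod_{\mathsf c}\mu(z_{\mathsf c})^{1-|\mathsf c|}\prod_{k=1}^m\varphi_k(z)\,dz\Big\rangle,
\end{equation}
where $\mathcal Z$ is the set of $z$ allowed by (iii). On $\mathcal Z$ we have $|z_e|\leq\sqrt\ell$ and $\mu(z_e)\geq1/n$. In particular $|h|\leq n^C$.

Take the Hoeffding decomposition of $h$ under $P^{\otimes m}$, and put
\[
U^S=T\big\langle h^S(X^{(v_k)},k\in S)\big\rangle.
\]
The constant term does not contribute, as $EF=0$. The function $h_{\{k\}}$ is the conditional expectation of $\langle g_k-g_k^{\rm bad}\rangle$ given the observed coordinates, where $g_k^{\rm bad}=\rho_kE_Q[Y\one_{\cG^c}\mid\omega_k]$. By \eqref{tame},
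\[
\|g_k^{\rm bad}\|_2^2\leq E_Q[\rho_kY^2\one_{\cG^c}]\lesssim\eta.
\]
By \eqref{linear} and \eqref{beta}, the contribution of $g_k^{\rm bad}$ is $\lesssim\sqrt{T\eta}=\sqrt M$. It remains to prove $\|U^S\|_2^2\lesssim M$ when $|S|\geq2$.

Expand $E(U^S)^2$ using two independent anchor vectors $v,\tilde v$. Suppose that some $v_k$, $k\in S$, is farther than $L/3$ from all coordinates of $\tilde v$. Its window can then be replaced by an independent copy at negligible cost, after which the expectation vanishes. The remaining pairs $(v,\tilde v)$ have probability at most $C(L/T)^{|S|}$. For each of them, Cauchy-Schwarz and mixing bound the expectation by $\|h^S\|_2^2$ plus a negligible term. Hence, up to a negligible term,
\begin{equation}\label{Ubound}
\|U^S\|_2^2\lesssim T^{2-|S|}\|h_S\|_2^2.
\end{equation}

\emph{Step 2: the norm of $h_S$.}
Let $e(S)$ be the number of junctions with both windows in $S$. We claim that
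\begin{equation}\label{hS}
\|h_S\|_2^2\lesssim N^{e(S)}\prod_{\mathsf c}\eta^{-(|\mathsf c\cap S|-2)_+}.
\end{equation}
The mean $E\varphi_k(z)$ is the unconditional density of the marked coordinates. It is $\lesssim\mu(z_{\mathsf c})$ for $k\in\mathsf c$, because two marks in one window are at least $s^2$ apart. So $h_S$ satisfies \eqref{hbound} with $|\mathsf c|$ replaced by $|\mathsf c\cap S|$ and with the product over $k$ restricted to $S$.

Square this bound, using a second set of marks and second variables $\tilde z$. For a mark $u$ with second copy $\tilde u$, put $\tau_u=\Delta+|u-\tilde u|$, and let $e_u$ be its junction. The quantity $E[\varphi_k(z)\tilde\varphi_k(\tilde z)]$ is the joint Gaussian density of the marked coordinates of two windows that share their observed values and have conditionally independent hidden values.

Order these coordinates by time. Given the preceding ones, the later of the two copies of a mark $u$ has covariance at least $c\tau_uI$. If $u=\tilde u$, this holds because the hidden values are resampled. If $u\neq\tilde u$, it follows by conditioning on the past up to the first observed time after the earlier copy. In the cycle diagram, the earlier copy of $b_k$ has conditional covariance at least $cs^2I$. On the other hand, the difference of the two copies of $u$ has covariance at most $C\tau_uI$, so the density is negligible where this difference exceeds $\ell\sqrt{\tau_u}$. Elsewhere $\mu(z_{e_u})\asymp\mu(\tilde z_{e_u})$, since $\ell\sqrt{\tau_u}\leq C/\ell$. Up to a negligible term we obtain
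\[
E[\varphi_k(z)\tilde\varphi_k(\tilde z)]\lesssim\mu(z_{\mathsf c})\prod_{u\text{ mark of }\omega_k}\tau_u^{-d/2}\,\one\{|z_{e_u}-\tilde z_{e_u}|\leq\ell\sqrt{\tau_u}\}.
\]

For a component that meets $S$, the powers of $\mu$ now combine to
\[
\mu(z_{\mathsf c})^{2-|\mathsf c\cap S|}\leq\eta^{-(|\mathsf c\cap S|-2)_+}.
\]
For the other components they are bounded. Next integrate each pair $(z_e,\tilde z_e)$ over $|z_e|,|\tilde z_e|\leq\sqrt\ell$. The result is $\lesssim1$ if at most one window of $e$ is in $S$. If both are, with marks $u$ and $u'$, it is
\[
\lesssim(\tau_u\tau_{u'})^{-d/2}\min(\tau_u,\tau_{u'})^{d/2}\leq(\tau_u\tau_{u'})^{-d/4}.
\]
Finally, the marks are spread and $\Delta^2\sum_{u,\tilde u}\tau_u^{-d/4}\lesssim\Delta^{-(d-4)_+/4}=\sqrt N$. This proves \eqref{hS}.

\emph{Step 3: conclusion.}
Combine \eqref{Ubound} and \eqref{hS}. In the exchange diagram, $e(S)\leq|S|/2$ and $N\leq T$, so $\|U^S\|_2^2\lesssim N$. In the cycle diagram, $\|U^S\|_2^2\lesssim N^{e(S)}M^{2-|S|}$. If $S$ is a proper subset, then $e(S)\leq|S|-1$ and this bound is at most $N$. For the full cycle it is $N^{m_0}M^{2-m_0}=M$.
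\end{proof}

To check (ii) we shall use that $P(\mu(X_0)<\eta)\leq C\ell^d\eta+P(|X_0|>\ell)\lesssim\eta$.

For $r\in\Delta\Z\cap[9s^2,11s^2]$, let $D_{\lambda,r}=dP^\vartheta/dP$, where $\vartheta=\lambda$ on $[\Delta/2,\Delta/2+r]$ and $\vartheta=\theta$ elsewhere. Define
\[
\Psi_r(\lambda)=\Lambda(D_{\lambda,r}).
\]

\begin{lemma}\label{lem-exchange}
Uniformly in $r$ and in $\lambda\in[0,2]$, we have $|\Psi_r''(\lambda)|\lesssim\sqrt M$.
\end{lemma}

\begin{proof}
Let $R=r/\Delta$ and number the hidden times of $[\Delta/2,\Delta/2+r]$ by $0,\dots,R$. Let $\zeta_l^-$ and $\zeta_l^+$ be the scores, at $\vartheta$, of the half steps just before and just after hidden time $l$. The law of the observations depends only on the sum of the values of $\vartheta$ on these two half steps, so either may be used to differentiate it. Hence
\begin{equation}\label{second}
\Psi_r''(\lambda)=\Lambda\Big(D_{\lambda,r}\sum_{i\leq j}c_{ij}\zeta_i^-\zeta_j^+\Big),\qquad c_{ij}=(2-\one_{i=j})c_ic_j,
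\end{equation}
where $c_0=c_R=1$ and $c_l=2$ otherwise. The sum in \eqref{second} is the average over $l\in\{0,\dots,R\}$ of
\[
\Xi_l=(R+1)\sum_{i\leq l\leq j}\frac{c_{ij}}{j-i+1}\,\zeta_i^-\zeta_j^+.
\]
Under $P^\vartheta$ the products $\zeta_i^-\zeta_j^+$ are orthogonal, by the two mean zero properties of scores. Each has norm $O(\Delta)$. So $\|\Xi_l\|_2\leq CR\Delta\sqrt{\log R}\lesssim1$, and $\Xi_l$ is tame.

Use the exchange diagram, with four independent marks uniform on these $R+1$ hidden times and with junction values $z,z'$. Fix $\kappa\in\{1,2,3,4\}$, let $l$ be the number of the mark $u_\kappa$, and set
\[
q=\frac{D_{\lambda,r}(\omega_\kappa)}{\mu(z)\mu(z')},\qquad Y=\Xi_l(\omega_\kappa).
\]
Under $Q$, the values $z,z'$ are independent with density $\mu$. Given these values, the eight parts of the windows before and after their marks are independent. Window $\kappa$ has law $P^\vartheta$ and the others have law $P$. Let $\cG$ be the event that $\mu(z),\mu(z')\geq\eta$ and $D_{\lambda,r}(\omega_\kappa)|Y|\leq\ell^C$. For large $C$, Lemma \ref{lem-main} applies. Each term of $Y$ is a product of a factor before $u_\kappa$ and a factor after it, and both have mean zero given $z,z'$. Thus $g_\kappa=D_{\lambda,r}\Xi_l$, and $g_k=0$ for $k\neq\kappa$.

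On the pinned path, the pieces over $[v_1+u_1,v_2+u_2]$ and $[v_3+u_3,v_4+u_4]$ both run from $z$ to $z'$. Exchange them. This permutes the observed values, so $F$ is unchanged. It also permutes the factors of the product of transition densities. It therefore carries $P_\pin$ to the pinned measure with anchors \eqref{anchors} and marks $u_k'=u_1+u_4-u_{5-k}$. This map on marks is injective, so the new marks are spread. The functions $q,Y$ and the event $\cG$ depend only on the path within time $r+\Delta$ of the marks. They become $q',Y',\cG'$, which depend only on the new windows, and
\[
\mathcal U(qY\one_\cG)=\mathcal U(q'Y'\one_{\cG'}).
\]

Under $Q'=q'P^4_\pin$, each window has law $P^{\vartheta'}$ for some bounded step function $\vartheta'$, and Lemma \ref{lem-main} applies again. The parts before and after $u_\kappa$ now lie in different windows. Given any single window, one of the two factors in each term of $Y'$ still has mean zero. Hence all $g_k'$ vanish, and
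\[
\big|T\big\langle E[F\,(D_{\lambda,r}\Xi_l)(X^{(v_\kappa)})]\big\rangle\big|\lesssim\sqrt M.
\]
Average over $\kappa$, then use Lemma \ref{lem-anchor} and \eqref{second}.
\end{proof}

\begin{lemma}\label{lem-cycle}
There is a probability distribution for $r$ on $\Delta\Z\cap[9s^2,11s^2]$ such that $|\langle\Psi_r'(0)\rangle|\lesssim\sqrt M$.
\end{lemma}

\begin{proof}
\emph{Step 1: the measure.}
Use the cycle diagram and fix $\kappa\in\{1,\dots,m\}$. Choose the marks independently and uniformly among the hidden times with
\[
a_k\in[0,s^2],\qquad b_\kappa\in[10s^2,11s^2],\qquad b_k\in[s,s+s^2]\quad(k\neq\kappa).
\]
They are spread. Put $r=b_\kappa-a_\kappa$, whose law does not depend on $\kappa$, and $\sigma=\sum_{k\neq\kappa}(b_k-a_k)\asymp s$. Call the restriction of $\omega_k$ to $[a_k,b_k]$ its \emph{core}. It runs from $z_k=\omega_k(a_k)$ to $z_{k+1}$. Write $x=z_\kappa$ and $y=z_{\kappa+1}$. Let $D_k$ be the density of $P^0$ with respect to $P$ on core $k$, and set
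\[
q=\frac{\mu(x)}{p_\sigma^0(y,x)}\prod_{k=1}^m\frac{D_k}{\mu(z_k)}.
\]
Then $Q$ is a Gaussian probability measure. Core $\kappa$ has law $P^0$. The other cores, in cyclic order, are consecutive pieces of a $P^0$-bridge from $y$ to $x$ of duration $\sigma$. Outside their cores the windows follow the dynamics of $P$.

We have $\rho_\kappa=D_\kappa$. The concatenation of the other cores has density $p_r^0(x,y)/p_\sigma^0(x,y)$ with respect to $P^0$. Mehler's formula
\[
\frac{p_t^0(x,y)}{\mu(y)}=(1-e^{-2t})^{-d/2}\exp\Big(\frac{|x+y|^2}{2(e^t+1)}-\frac{|x-y|^2}{2(e^t-1)}\Big)
\]
bounds this density by $Cs^{-d/2}e^{Cs|x+y|^2}$, which is tame. Hence all $\rho_k$ are tame.

\emph{Step 2: the weight.}
Let $\zeta$ be the sum of the scores of core $\kappa$ at angular velocity zero. It is a constant multiple of $\sum_j\omega_\kappa(j+\Delta/2)\cdot J\omega_\kappa(j)$, summed over the half steps of the core. So it changes sign when the core is reversed.

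At angular velocity $\lambda$, the endpoints of this core would have $\Cov(y,x)=\frac12e^{-r}e^{-\lambda rJ}$. In the covariance matrix of $(z_1,\dots,z_m)$ under $Q$, vary this block and its transpose in that way, and keep all other blocks fixed. Let $Y_0$ be the score of the resulting Gaussian family at $\lambda=0$. From the form of $q$, the precision matrix of $(z_1,\dots,z_m)$ is at most $Cs^{-2}I$. Thus $Y_0$ is a quadratic polynomial with $\|Y_0\|_2\leq Cr/s^2\leq C$.

The conditional expectation of a score is the score of the marginal law. As $m\geq3$, it follows that
\[
E_Q[Y_0\mid x,y]=E_Q[\zeta\mid x,y],\qquad E_Q[Y_0\mid z_k,z_{k+1}]=0\quad(k\neq\kappa).
\]
Put $Y=\zeta-E_Q[\zeta\mid x,y]+Y_0$, which is tame. The windows are independent given the junction values. Therefore $g_\kappa=D_\kappa\zeta$ and $g_k=0$ for $k\neq\kappa$. The function $D_\kappa\zeta$ is a time translate of $\partial_\lambda D_{\lambda,r}|_{\lambda=0}$.

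Let $\cG$ be the event that, for all $k$,
\[
\mu(z_k)\geq\eta,\qquad|z_{k+1}-z_k|\leq\ell\sqrt{b_k-a_k},\qquad|Y|+D_k+\check D_k\leq\ell^C,
\]
where $\check D_k$ is $D_k$ evaluated on the reversed core. By tameness, (ii) holds for large $C$. On $\cG$ the $z_k$ lie within $C/\ell$ of each other, so the $\mu(z_k)$ are comparable. Moreover $|x-e^{-\sigma}y|\leq C\ell s$, so $p_\sigma^0(y,x)\geq c$. This gives (iii).

\emph{Step 3: the reversal.}
The pinned path consists of an initial piece, then core $1$, a loop at $z_2$, core $2$, a loop at $z_3$, and so on up to core $m$, then a final piece starting from $z_1$. Keep the initial and final pieces. Between them, run core $m$ backwards, then the loop at $z_m$, then core $m-1$ backwards, and so on. \emph{Each loop keeps its original direction.} The statistic $F$ is unchanged. The new anchors are \eqref{anchors}, and the new marks are
\[
a_k'=a_1+b_m-b_{m+1-k},\qquad b_k'=a_1+b_m-a_{m+1-k}.
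\]
This map is injective, each new mark ranges over an interval of length at most $3s^2$, and $b_k'-a_k'\geq9s^2$. So the new marks are spread.

The measure $\prod_kD_k\cdot P_\pin$ has the transition densities of $P^0$ on the cores. Reversing core $k$ multiplies their product by $\mu(z_k)/\mu(z_{k+1})$, and these factors cancel around the cycle. This measure is thus carried to the analogous measure for the new anchors and marks. Also $\mu(x)/p_\sigma^0(y,x)$ is symmetric in $x$ and $y$. Consequently
\[
\mathcal U(qY\one_\cG)=\mathcal U(q'Y'\one_{\cG'}),
\]
where $q'$ is defined like $q$, with distinguished window $m+1-\kappa$, and $Y',\cG'$ are the images of $Y,\cG$. Under $Q'$ the cores are distributed as the reversed cores under $Q$. Lemma \ref{lem-main} therefore applies to both sides, the bound on $\check D_k$ being used for the right side.

On the right side only $g_{m+1-\kappa}'$ is nonzero. Since $\zeta$ changes sign, it is a time translate of $-\partial_\lambda D_{\lambda,r}|_{\lambda=0}$. Average over $\kappa$ and apply Lemma \ref{lem-anchor} conditionally on $r$. Up to errors $\lesssim\sqrt M$, the left side becomes $\langle\Psi_r'(0)\rangle$ and the right side becomes $-\langle\Psi_r'(0)\rangle$.
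\end{proof}

\begin{theorem}\label{thm-fisher}
Let $d\geq2$, $\Delta=n^{-\alpha}$ with $0<\alpha<1$, and $A=I+\theta J$. For each $\varepsilon>0$ there is $C$ such that, for large $n$,
\[
\sup_{1\leq\theta\leq2}\mathcal I_n(\theta)\leq C\min\big(T,\ (\log n)^CN^{1+\varepsilon}\big).
\]
\end{theorem}

\begin{proof}
Lemmas \ref{lem-exchange} and \ref{lem-cycle} give $|\langle\Psi_r'(\theta)\rangle|\lesssim\sqrt M$. The derivative of $D_{\lambda,r}$ at $\lambda=\theta$ is the sum of the scores over an interval of length $r$. In the sum that defines $\Lambda$, each half step is covered by exactly $r/\Delta$ translates of this interval, except within $L+1$ of the ends of $[0,T]$. The scores are orthogonal, so $|\Psi_r'(\theta)-rE[F\mathsf Z]|\leq Cr\sqrt L$. Since $r\geq\ell^{-8}$, we get $|E[F\mathsf Z]|\lesssim\sqrt M$. Choose $m_0$ with $1/(m_0-1)\leq\varepsilon$ and use \eqref{dual}.
\end{proof}

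\begin{theorem}\label{thm-lower}
Under the assumptions of Theorem \ref{thm-fisher}, every symmetric estimator $\widehat\theta_n$ satisfies
\begin{equation}\label{lower}
\sup_{1\leq\theta\leq2}E_\theta|\widehat\theta_n-\theta|\geq c\max\big(T^{-1/2},\ (\log n)^{-C}N^{-(1+\varepsilon)/2}\big).
\end{equation}
The same lower bound holds for $\mathfrak R_n$. If $\alpha(d-2)<2$, then
\[
\sup_{1\leq\theta\leq2}d_W\big(\sqrt T(\widehat\theta_n-\theta),\mathcal N\big)\longrightarrow\infty.
\]
\end{theorem}

\begin{proof}
Let $u=(1+\sup_\theta\mathcal I_n(\theta))^{-1/2}$. The laws of the unordered sample at $\theta=1$ and $\theta=1+u$ are at total variation distance at most $\frac12\int_1^{1+u}\mathcal I_n^{1/2}\leq\frac12$. The two risks therefore add up to at least $u/2$, which proves \eqref{lower}. For a symmetric estimator $\widehat A$, the estimator $\widehat\theta_n=|\widehat A_{21}|$ satisfies $|\widehat\theta_n-\theta|\leq\dist(\widehat A,A)$. This gives the bound for $\mathfrak R_n$. If $\alpha(d-2)<2$, then $T/N$ is a positive power of $n$. The last claim follows from \eqref{lower} with $\varepsilon$ small, because $x\mapsto|x|$ is $1$-Lipschitz.
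\end{proof}

\section{Symmetric estimators of the drift matrix}

All our estimators are minimum distance estimators. Call a $C^1$ map $G$, defined near $\Theta$, \emph{separating} if $A\mapsto(\Gamma,G(A))$ has injective differential on $\Theta$ and determines $A\in\Theta$ up to time reversal.

\begin{lemma}\label{lem-invert}
Suppose that $G_n(A^*)=G_n(A)$ and that $G_n$ converges in $C^1$ near $\Theta$ to a separating map. For any symmetric statistic $H_n$, there is a symmetric estimator $\widehat A\in\Theta$ such that, for large $n$ and all $A\in\Theta$,
\[
\dist(\widehat A,A)\leq C\big(|\widehat\Gamma-\Gamma|+|H_n-G_n(A)|\big).
\]
\end{lemma}

\begin{proof}
Put $\mathbf G_n(A)=(\Gamma,G_n(A))$, and let $\widehat A$ be a measurable minimizer over $\Theta$ of $|(\widehat\Gamma,H_n)-\mathbf G_n(\cdot)|$. It suffices to show that $|\mathbf G_n(B)-\mathbf G_n(A)|\geq c\dist(B,A)$ on $\Theta$. Otherwise the ratio of the two sides tends to zero along convergent sequences $A_n,B_n$. Their limits agree up to reversal. After replacing $A_n$ by $A_n^*$ if necessary, they agree. Convergence in $C^1$ and injectivity of the differential at the limit then give a contradiction.
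\end{proof}

We use the following criterion. Let $B^\circ=B-(\tr B)I/d$. The quadratic map $y\mapsto(Ky)(Ky)^\top$ determines $K$ up to sign, since $\R^d$ is not a union of two proper subspaces. If its derivative in a direction $\dot K$ vanishes, then $\dot Ky=0$ whenever $Ky\neq0$. So the differential is injective at $K\neq0$. For $d\geq3$ both facts also hold for $y\mapsto((Ky)(Ky)^\top)^\circ$, because a multiple of $I$ with rank at most two is zero. Finally, a quadratic form is determined by its values on
\[
\mathcal V=\{e_a+e_b:\ 1\leq a\leq b\leq d\}.
\]

The first estimator works in every dimension. It uses the fluctuations of exponential moments, which are dominated by observations far from the origin.

\begin{theorem}\label{thm-log}
If $d\geq2$ and $\Delta=n^{-\alpha}$ with $0<\alpha<1$, then $\mathfrak R_n\leq C(\log n)^{-1/6}$ for large $n$.
\end{theorem}

\begin{proof}
Let $R=\lceil\ell^{1/3}\rceil$, so that $e^{CR^2}=n^{o(1)}$. For $x,y\in\mathcal V$ put $\xi=x+\mathrm iy$ and $v=\xi^\top\Gamma\bar\xi$. For integers $R<p\leq2R$ set
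\[
Z_p=p\,e^{-p^2v/2}\sqrt T\Big(\frac1n\sum_{i=1}^n\exp\big(p\,\xi^\top X_{t_i}-\tfrac12p^2\xi^\top\Gamma\xi\big)-1\Big).
\]
These variables are centred. For $t\geq0$ let $\phi(t)=\xi^\top e^{-tA}\Gamma\bar\xi$. By \eqref{mix}, $|\phi(t)|\leq ve^{-ct}$. Moreover $\phi(t)=v-bt+O(t^2)$, where $b=\frac12|\xi|^2-2\mathrm i\,x^\top Ky$. Replacing a Riemann sum by an integral gives
\[
E[Z_p\bar Z_q]=2pq\,e^{-(p^2+q^2)v/2}\,\mathrm{Re}\int_0^\infty\big(e^{pq\phi(t)}-1\big)\,dt+O(n^{-c}).
\]
The integral has modulus at most $Ce^{pqv}/(pq)$. When $p=q$, Laplace's method evaluates it as $p^{-2}e^{p^2v}(b^{-1}+O(p^{-2}))$. The upper bound applies equally to $E[Z_pZ_q]$, with $\xi$ in place of $\bar\xi$ in $\phi$. Hence
\begin{gather*}
|E[Z_p\bar Z_q]|+|E[Z_pZ_q]|\leq Ce^{-(p-q)^2v/2}+Cn^{-c},\\
E|Z_p|^2=G_{x,y}(A)+O(R^{-2}),\qquad G_{x,y}(A)=\frac{4|\xi|^2}{|\xi|^4+16(x^\top Ky)^2}.
\end{gather*}
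The summands of $Z_p$ have $L^8$ norm $n^{o(1)}$. By mixing, a joint cumulant of four of them is negligible when two successive times differ by more than $L$. The fourth joint cumulants of the $Z_p$ and $\bar Z_p$ are therefore $O(n^{o(1)}/T)$. It follows that
\[
\Big\|\frac1R\sum_p|Z_p|^2-G_{x,y}(A)\Big\|_2\leq CR^{-1/2}.
\]

Define the symmetric statistic $\widehat Z_p$ by using $\widehat\Gamma$ in place of $\Gamma$, also in $v$. Outside a negligible event, $|\widehat\Gamma-\Gamma|\lesssim T^{-1/2}$ and hence $\widehat Z_p=(1+O(n^{-c}))Z_p+O(\ell^Ce^{-cR^2})$. The map $(G_{x,y})_{x,y\in\mathcal V}$ is separating by the criterion above. Apply Lemma \ref{lem-invert} to the statistics $R^{-1}\sum_p|\widehat Z_p|^2$. The negligible event does not matter, because $\Theta$ is bounded.
\end{proof}

In the rest of the paper $d\geq5$, and we measure the anisotropy of close pairs of observations. Fix a nonzero $\varrho\in C_c^\infty(1,2)$ with $\varrho\geq0$. For a bandwidth $h$, define
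\begin{gather*}
\psi(y)=\int_{\R^d}(\xi\xi^\top)^\circ\varrho(|\xi|)\cos(\xi\cdot y)\,d\xi,\qquad
\chi(x)=\big(\cos(u\cdot x)\big)_{u\in\mathcal V\cup\{0\}},\\
Y_{ij}=\psi\Big(\frac{X_{t_j}-X_{t_i}}h\Big)\otimes\chi(X_{t_i}).
\end{gather*}
The function $\psi$ is even, traceless and in the Schwartz class. It satisfies $\psi(Oy)=O\psi(y)O^\top$ for orthogonal $O$. The average of $\psi(Oy)$ over the orthogonal group is therefore zero.

\begin{lemma}\label{lem-mean}
Let $\Delta\leq h^2\leq n^{-c}$, $j_0\geq\ell^2h^2/\Delta$ and $S^0=n^{-1}\sum_{|i-j|\leq j_0}Y_{ij}$. There are numbers $c_n$, not depending on $A$, such that $|c_n|\asymp h^4/\Delta$ and $E_AS^0/c_n$ converges in $C^1$ to a separating map.
\end{lemma}

\begin{proof}
For $t=t_j-t_i>0$,
\[
E[Y_{ij}\mid X_{t_i}=x]=\int(\xi\xi^\top)^\circ\varrho(|\xi|)\cos\Big(\frac{\xi\cdot(e^{-tA}-I)x}h\Big)e^{-\xi^\top\Sigma_t\xi/(2h^2)}\,d\xi\otimes\chi(x).
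\]
If $t>\ell^2h^2$, then $EY_{ij}$ and its derivative in $A$ are negligible. If $t=h^2u$ with $u\leq\ell^2$, the product of the cosine and the exponential equals
\[
e^{-u|\xi|^2/2}\Big(1-\frac{h^2u^2}2\big[(\xi\cdot Ax)^2-\xi^\top A\xi\big]\Big)+O\big(\ell^Ch^4(1+|x|^4)\big),
\]
with the same error after one differentiation in $A$. The leading term is radial and integrates to zero. For $t<0$, replace $A$ by $A^*$. The two square brackets add up to $\xi^\top B_A(x)\xi$, where
\[
B_A(x)=\tfrac12(\Gamma^{-1}x)(\Gamma^{-1}x)^\top+2(K\Gamma^{-1}x)(K\Gamma^{-1}x)^\top-\Gamma^{-1}.
\]
For symmetric $B$, the average of $(\xi\xi^\top)^\circ\,\xi^\top B\xi$ over the unit sphere is $2B^\circ/(d(d+2))$. With $u_j=j\Delta/h^2$, we therefore take
\[
c_n=-\frac{h^2}{d(d+2)}\sum_{0<u_j\leq\ell^2}\Big(1-\frac jn\Big)u_j^2\int|\xi|^4\varrho(|\xi|)e^{-u_j|\xi|^2/2}\,d\xi.
\]
The total error is $\lesssim h^6/\Delta$, so the limit is $G(A)=E_A[B_A(X_0)^\circ\otimes\chi(X_0)]$. For symmetric $B$,
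\[
E[X_0^\top BX_0\cos(u\cdot X_0)]=\big(\tr(B\Gamma)-u^\top\Gamma B\Gamma u\big)e^{-u^\top\Gamma u/2},
\]
and these values for $u\in\mathcal V\cup\{0\}$ determine $B$. For fixed $\Gamma$, $G$ is thus an injective affine function of the quadratic map $y\mapsto((Ky)(Ky)^\top)^\circ$. Hence $G$ is separating.
\end{proof}

The statistic $S^0$ is symmetric when $j_0=n$. This choice suffices when the cloud of points is dense at scale $\sqrt\Delta$.

\begin{lemma}\label{lem-dense}
If $h^2=\Delta$ and $j_0=n$, then $\|S^0-ES^0\|_2^2\lesssim n^{-1}+\Delta^{d/2}$.
\end{lemma}

\begin{proof}
We sum $\Cov(Y_{ij},Y_{i'j'})$, coordinate by coordinate. Sort the four indices as $p_1\leq\dots\leq p_4$, and put $g_a=\min(p_{a+1}-p_a,1/\Delta)$. By the Fourier representations of $\psi$ and $\chi$, the joint moment is an integral of Gaussian characteristic functions over $1\leq|\xi|,|\xi'|\leq2$. The frequencies are $\pm\xi/h+O(1)$ at $i,j$, and $\pm\xi'/h+O(1)$ at $i',j'$. By \eqref{lnd2}, the joint moment is $O(e^{-cg_1-cg_3})$. It is thus negligible unless $p_2-p_1$ and $p_4-p_3$ are at most $\ell^2$. Likewise $EY_{ij}$ is negligible unless $|i-j|\leq\ell^2$.

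Suppose that $p_1$ and $p_2$ belong to different pairs. Then \eqref{lnd2} gives the extra factor $\exp(-cg_2|\xi\pm\xi'+O(h)|^2)$, whose integral is $O((1+g_2)^{-d/2})$. These joint moments sum to $\lesssim n+n^2\Delta^{d/2}$. The corresponding products of means sum to $\lesssim n$.

Suppose that $p_1$ and $p_2$ form a pair, and that both lags are at most $\ell^2$. Replace the increment from $p_3$ to $p_4$ by the Brownian increment, and evaluate $\chi$ at $X_{t_{p_3}}$. This changes the later variable by $\lesssim h$ in $L^2$, and the new variable has mean zero given $X_{t_{p_3}}$. So the conditional mean of the later variable given $X_{t_{p_3}}$ has norm $\lesssim h$. By time reversal, the same holds for the earlier variable given $X_{t_{p_2}}$. By the Markov property and \eqref{mix}, the covariance is $\lesssim\Delta e^{-c(p_3-p_2)\Delta}$. These terms sum to $\lesssim n$. Dividing by $n^2$ finishes the proof.
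\end{proof}

When the cloud is sparse, we retain only pairs that are joined by a chain of nearby points. Fix $0<\delta<\alpha/9$, assume $n\Delta^{d/2}\leq n^{-9\delta}$, and set
\begin{gather*}
k=\Big\lfloor n^{-3\delta}\min\Big(\frac1\Delta,\frac1{n\Delta^{d/2}}\Big)\Big\rfloor,\qquad\tau=k\Delta,\\
h^2=\tau n^{-5\delta/4},\qquad j_0=\lfloor kn^{-\delta/4}\rfloor,\qquad H=\ell\sqrt{j_0\Delta}.
\end{gather*}
Then $k\geq n^{6\delta}-1$, and Lemma \ref{lem-mean} applies. Say that $j$ is \emph{linked} to $i$ if some chain of observations leads from $X_{t_i}$ to $X_{t_j}$, has steps of length at most $\ell\sqrt\Delta$, and stays within distance $H$ of $X_{t_i}$. The statistic
\[
S=\frac1n\sum_{i,j}Y_{ij}\one\{j\text{ is linked to }i\}
\]
is symmetric. Write $S'$ for the part of this sum with $|i-j|>j_0$. On the event \eqref{regular}, $S=S^0+S'$.

We analyse $S$ by a cluster expansion in time. Partition $\{1,\dots,n\}$ into consecutive \emph{blocks} of between $k$ and $2k$ indices. A \emph{run} of a set $\cB$ of blocks is a maximal sequence of consecutive blocks in $\cB$. Two runs \emph{touch} if they contain observations at distance at most $\ell\sqrt\Delta$ from each other. Let $\cE_\cB$ be the event that the runs of $\cB$ form a connected graph under this relation. Two sets of blocks are \emph{separated} if they have no common or adjacent blocks.

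\begin{lemma}\label{lem-count}
Fix $m$, and consider sets of at most $m$ blocks in {\rm(a)} and {\rm(b)}.
\begin{enumerate}
\item[(a)] The sum of $P(\cE_\cB)$ over the sets with $q$ runs, one of them prescribed, is $\lesssim n^{-3\delta(q-1)}$.
\item[(b)] The sum of $P(\cE_\cB\cap\cE_{\cB'})$ over separated pairs, with one prescribed run in each set, is $\lesssim1$.
\item[(c)] Let $\nu$ be the maximum over $i$ of the number of blocks that contain an index linked to $i$. For each $D$ there is $m'$ such that $P(\nu>m')\leq n^{-D}$ for large $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the observations in at most $2m$ blocks. Consider the indices at distance at least $k$ from all these blocks. By \eqref{lnd1}, the expected number of them whose observation lies within $\ell\sqrt\Delta$ of a conditioned one is
\[
\lesssim k\sum_{g=k}^n\big(g^{-d/2}+\Delta^{d/2}\big)\leq C\big(k^{2-d/2}+kn\Delta^{d/2}\big)\leq Cn^{-3\delta}.
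\]
Each index belongs to a bounded number of possible runs. A connected graph with a root and at least two vertices has a vertex, other than the root, whose removal leaves it connected. Removing such runs one at a time, with the prescribed runs as roots, proves (a) and (b).

For (c), suppose that $\nu>q^2$. The runs formed by the blocks in question are connected. Either there is a connected family of $q$ runs of length at most $q$, or one run has length at least $q$. By (a), the first event has probability $\lesssim n^{1-3\delta(q-1)}$.

In the second case, on the event \eqref{regular}, there is an index $i'$ with the following property: each of the $q-1$ blocks after its own contains a multiple $j$ of $j_0$ with $|X_{t_j}-X_{t_{i'}}|\leq3H$. Given the past up to two blocks earlier, this has probability at most $C(k/j_0)(H^2/\tau)^{d/2}\lesssim n^{-3\delta/8}$. Use every second block, sum over $i'$, and take $q$ large.
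\end{proof}

Let $I_{ij}(\cB)$ be the indicator that $i$ and $j$ lie in blocks of $\cB$, and that $j$ is linked to $i$ through observations in $\cB$. Put
\[
V_{ij}(\cB)=Y_{ij}\sum_{\cB'\subset\cB}(-1)^{|\cB\setminus\cB'|}I_{ij}(\cB'),\qquad W_\cB=\frac1n\sum_{i,j}V_{ij}(\cB).
\]
By M\"obius inversion, $S=\sum_\cB W_\cB$. If some block of $\cB$ contains no index linked to $i$ within $\cB$, the terms of $V_{ij}(\cB)$ cancel in pairs. Hence $W_\cB=0$ when $|\cB|>\nu$, and for $|\cB|\leq m$,
\begin{equation}\label{Wbound}
\frac1n\sum_{i,j}|V_{ij}(\cB)|\leq C\frac{k^2}n\one_{\cE_\cB}.
\end{equation}
The next lemma shows that each cluster is almost isotropic, including those formed by accidental links.

\begin{lemma}\label{lem-rotate}
Let $\cB,\cB'$ be separated sets of at most $m$ blocks, at time distance $g$. Let $V=V_{ij}(\cB)$, and let $V'$ be a real function of the observations in $\cB'$ with $|V'|\leq n^C$. Up to negligible terms,
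\[
|E[VV']|\lesssim\frac\tau{g\wedge1}E|VV'|,\qquad|E_AV|+|\nabla_AE_AV|\lesssim\tau E|V|.
\]
\end{lemma}

\begin{proof}
Write the observations in $\cB$ as $x+y_p$, where $x=X_{t_i}$. Let an orthogonal matrix $O$ act by $y_p\mapsto Oy_p$, fixing $x$ and the observations in $\cB'$. This action preserves Lebesgue measure, $V'$ and $|V|$. The function $V$ is even in $y$, and its average over $O$ is zero.

Consider the following invariant conditions:
\begin{itemize}
\item $x$ and the observations in $\cB'$ have norm at most $\ell$, and all $|y_p|\lesssim\sqrt\tau$;
\item in each run of $\cB$, $\sum_p|y_{p+1}-y_p|^2+|\sum_p(y_{p+1}-y_p)y_p^\top|\lesssim\tau$;
\item if an observation $v$ in $\cB'$ is at time distance $t$ from one in $\cB$, then $|v-x|\lesssim\sqrt{t\wedge1}$.
\end{itemize}
They hold on $\{V\neq0\}$ outside a negligible event. Indeed, every block of $\cB$ then comes within distance $H$ of $x$, so all but the matrix bound follow from \eqref{regular}. For the matrix bound, subtract the first point of the run from $y_p$. The sum becomes a quadratic polynomial with $L^2$ norm $O(\tau)$, and hypercontractivity applies. We restrict all integrals to these conditions.

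Apply \eqref{logp} to successive observations in $\cB\cup\cB'$. Their joint density takes the form $f_0\exp(f_1+f_2)$, where $f_0$ is invariant, $f_1$ is linear in $y$ and $f_2$ is quadratic in $y$. Here the isotropic quadratic terms coming from $-|v-u|^2/(2t)$ are put into $f_0$, together with all terms that do not involve $y$. Then
\[
|f_1|\lesssim\sqrt{\tau/(g\wedge1)},\qquad|f_2|\lesssim\tau.
\]
To see this, note that within a run the term $\sum_p(y_{p+1}-y_p)^\top B_2x$ telescopes, and the first two conditions control the other terms. The initial density and each of the boundedly many gaps contribute $\lesssim\sqrt\tau$ to $f_1$ and $\lesssim\tau$ to $f_2$. A gap of length $t\geq g$ between $\cB$ and $\cB'$ also contributes $(v-x)\cdot y_p/t$ to $f_1$, which the third condition controls.

The first assertion is trivial unless $\tau/(g\wedge1)$ is smaller than a large negative power of $\ell$. In that case the density is $f_0(1+f_1+f_3)\asymp f_0$, with $|f_3|\lesssim\tau/(g\wedge1)$. The integral of $VV'f_0$ vanishes on averaging over $O$. The integral of $VV'f_0f_1$ vanishes by parity. This proves the first assertion.

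Taking $\cB'$ empty and $g=\infty$ gives the bound on $E_AV$. In this case \eqref{logp} also shows that $\nabla_A\log f_0$ is invariant and $\lesssim1$, and that $\nabla_Af_1$ and $\nabla_Af_2$ obey the same bounds as $f_1$ and $f_2$. The derivative of the density is thus $f_0$ times the sum of an invariant term, an odd term and a term $\lesssim\tau$. The same cancellations bound $\nabla_AE_AV$. The excluded event contributes negligibly, by Cauchy-Schwarz.
\end{proof}

\begin{lemma}\label{lem-sparse}
We have $\|E_AS-E_AS^0\|_{C^1}=o(h^4/\Delta)$ and $\|S-ES\|_2^2\lesssim k^3/n$.
\end{lemma}

\begin{proof}
\emph{Truncation.}
Let $S_m=\sum_{|\cB|\leq m}W_\cB$. For each $(i,j)$, at most $(\nu+1)^m$ of these sets contribute. So $|S-S_m|\leq Cn(2\nu+2)^m\one\{\nu>m\}$, and for every $m'$,
\[
E|S-S_m|^2\leq Cn^2\big[(2m'+2)^{2m}P(\nu>m)+(4n)^{2m}P(\nu>m')\big].
\]
By Lemma \ref{lem-count}(c), we can choose $m$ and then $m'$ so that $\|S-S_m\|_2\leq n^{-5}$. The same holds for $S'$ and its truncation $S_m'$. The score of the ordered sample has norm $O(\sqrt n)$. Hence the truncations, and the failure of \eqref{regular}, change the mean functions by $O(n^{-4})$ in $C^1$. This is $o(h^4/\Delta)$.

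\emph{The mean.}
By Lemma \ref{lem-rotate}, up to a negligible term,
\[
|E_AS_m'|+|\nabla_AE_AS_m'|\lesssim\frac\tau n\sum_{|\cB|\leq m}\ \sum_{|i-j|>j_0}E|V_{ij}(\cB)|.
\]
A pair $(i,j)$ belongs to a bounded number of sets with one run, and then $E|Y_{ij}|\leq C(h^2/|t_i-t_j|)^{d/2}$. These sets contribute
\[
\lesssim\tau\,\frac{h^2}\Delta\Big(\frac{h^2}{j_0\Delta}\Big)^{d/2-1}\lesssim\frac{h^4}\Delta\,n^{-\delta/4}.
\]
By \eqref{Wbound} and Lemma \ref{lem-count}(a), the sets with several runs contribute $\lesssim\tau kn^{-3\delta}=(h^4/\Delta)n^{-\delta/2}$.

\emph{The variance.}
We sum $\Cov(W_\cB,W_{\cB'})$ over sets of at most $m$ blocks. Pairs at time distance greater than $L$ contribute negligibly, by mixing. For the other pairs we bound the joint moments and the products of means separately.

If $\cB$ and $\cB'$ are not separated, then $\cE_\cB\cap\cE_{\cB'}\subset\cE_{\cB\cup\cB'}$, and each union comes from boundedly many pairs. By \eqref{Wbound} and Lemma \ref{lem-count}(a), these joint moments sum to $\lesssim(k^2/n)^2(n/k)=k^3/n$.

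For separated pairs, prescribe two runs that realize their distance, and let $p$ be the number of blocks between them. By Lemmas \ref{lem-rotate} and \ref{lem-count}(b), these joint moments sum to
\[
\lesssim\Big(\frac{k^2}n\Big)^2\frac nk\sum_{1\leq p\leq L/\tau}\frac\tau{(p\tau)\wedge1}\lesssim\frac{k^3}n.
\]
Finally, $|EW_\cB|\lesssim\tau(k^2/n)P(\cE_\cB)$ up to a negligible term. So the products of means sum to $\lesssim\tau^2(k^2/n)^2(n/k)(L/\tau)\lesssim k^3/n$.
\end{proof}

\begin{theorem}\label{thm-main}
Let $X$ be the stationary solution of \eqref{OU}, let $\gamma\geq2$, and let $\Delta=n^{-\alpha}$ with $0<\alpha<1$.
\begin{enumerate}
\item[(i)] If $d\in\{2,3,4\}$, there is $C$ such that $(\log n)^{-C}\leq\mathfrak R_n\leq C(\log n)^{-1/6}$ for large $n$.
\item[(ii)] If $d\geq5$, then
\[
\lim_{n\to\infty}\frac{\log\mathfrak R_n}{\log n}=-\min\Big(\frac{1-\alpha}2,\ \frac{\alpha(d-4)}4\Big).
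\]
\end{enumerate}
\end{theorem}

\begin{proof}
Both lower bounds follow from Theorem \ref{thm-lower}, since $N=1$ for $d\leq4$ and $\varepsilon$ is arbitrary. The upper bound in (i) is Theorem \ref{thm-log}.

Let $d\geq5$ and $0<\delta<\alpha/9$. We apply Lemma \ref{lem-invert} with $G_n(A)=E_AH_n$. This map is invariant under time reversal whenever $H_n$ is symmetric.

If $n\Delta^{d/2}>n^{-9\delta}$, take $H_n=S^0/c_n$ with $h^2=\Delta$ and $j_0=n$. By Lemma \ref{lem-mean}, $G_n$ converges in $C^1$ to a separating map. By Lemma \ref{lem-dense},
\[
\|H_n-G_n(A)\|_2^2\lesssim\frac{n^{-1}+\Delta^{d/2}}{\Delta^2}\leq\frac{2n^{9\delta}}N.
\]
If $n\Delta^{d/2}\leq n^{-9\delta}$, take $H_n=S/c_n$. By Lemmas \ref{lem-mean} and \ref{lem-sparse}, $G_n$ has the same limit, and
\[
\|H_n-G_n(A)\|_2^2\lesssim\frac{k^3\Delta^2}{nh^8}=\frac{n^{5\delta}}{T\tau}\leq\frac{Cn^{8\delta}}{\min(T,N)}.
\]
In both cases $\mathfrak R_n\lesssim n^{5\delta}\min(T,N)^{-1/2}$. Since $\delta$ can be arbitrarily small, (ii) follows.
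\end{proof}

\end{document}
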